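# The Exact Worst Case of Rate-Matching: What the Second Gradient Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate-matching discretization of Wibisono, Wilson and Jordan evaluates two gradients per iteration. Reusing the first in place of the second turns it into a method of Nesterov, and high-resolution ODEs suggest that the two algorithms are close for small step-sizes. We ask what this replacement does to the worst case on smooth convex functions. Using a Lyapunov function that depends on the horizon, we compute the worst-case error of rate-matching in closed form, for every number of iterations and every step-size $s\le 1/L$. For the standard weights, the replacement leaves this error exactly unchanged. We also determine the full parameter region in which rate-matching converges. Finally, we prove that Nesterov's method with momentum $(k-1)/(k+2)$ and step-size $1/L$ has worst-case error exactly $2L\|x_1-x^*\|^2/((N+2)(N+3))$, a formula previously observed numerically.

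## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ lies in the class $\mathcal F_L$ of convex functions with $L$-Lipschitz gradient and has a minimizer $x^*$. Given a step-size $s>0$, weights $\alpha_k>0$ and a starting point $x_1=z_0$, consider the iteration
$$y_k=x_k-s\nabla f(x_k),\qquad z_k=z_{k-1}-s\alpha_kg_k,\qquad x_{k+1}=\tfrac{2}{k+2}z_k+\tfrac{k}{k+2}y_k,\qquad k\ge1,$$
with one of two choices for $g_k$:
$$g_k=\nabla f(y_k),\tag{RM}$$
$$g_k=\nabla f(x_k).\tag{AG}$$

With $\alpha_k=k/2$, (AG) is the Euclidean form of the method of Nesterov (2005). With $\alpha_k=(k+1)/2$, it reads $x_{k+1}=y_k+\frac{k-1}{k+2}(y_k-y_{k-1})$. This is the familiar form of Nesterov's accelerated gradient method (NAG), which goes back to Nesterov (1983).

The scheme (RM) comes from the continuous-time view of acceleration (Su et al., 2016). With $\alpha_k=2Ck$, it is the *rate-matching* discretization of $\ddot X_t+\frac3t\dot X_t+4C\nabla f(X_t)=0$ due to Wibisono et al. (2016). In our normalization, their $\mathcal O(1/N^2)$ guarantee covers $s<1/L$ and $C\le1/8$.

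Maskan et al. (2025) examined the case $C=1/4$ through the high-resolution ODEs of Shi et al. (2022). They observed that perturbing the weights and replacing $\nabla f(y_k)$ by $\nabla f(x_k)$ produces NAG. Since $x_k-y_k=\mathcal O(s)$, they interpreted NAG as an approximation of rate-matching.

That argument concerns the limit $s\to0$, and it suggests two questions. At a fixed step-size, does the second gradient improve or worsen the worst-case error? And for which $s$ and $C$ does rate-matching converge at all?

Upper bounds alone cannot settle the first question. We need the exact value of
$$\mathcal W_N=\sup\frac{f(y_N)-f(x^*)}{\|x_1-x^*\|^2},$$
where the supremum runs over all dimensions, all $f\in\mathcal F_L$ and all $x_1\ne x^*$. Exact values of this kind are known for gradient descent (Drori and Teboulle, 2014) and the optimized gradient method (Kim and Fessler, 2016). For NAG with $s=1/L$, Taylor et al. (2017b) inferred a formula from numerical solutions of semidefinite programs. Recent exact results for Nesterov's methods concern the smallest gradient norm (Du, 2026) and the asymptotic strongly convex rate (Pokutta and Stellato, 2026). We know of no exact result for (RM), and of no earlier proof of the formula of Taylor et al.

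Our main result is the exact value of $\mathcal W_N$ for rate-matching (Section 2). We then show that rate-matching converges on all of $\mathcal F_L$ if and only if $s\le1/L$ and $C\le1/2$ (Section 3). Finally, we compute $\mathcal W_N$ for both of Nesterov's methods above (Section 4). For the weights $k/2$, the worst cases of (RM) and (AG) coincide at every iteration.

## 2 The Exact Worst Case of Rate-Matching

In all proofs we replace $f$ by $s\,(f(\cdot+x^*)-f(x^*))$. Then $s=1$, $x^*=0$ and $f(x^*)=0$. Writing $\ell=1/(sL)$ for the original $s$ and $L$, we have
$$f(w')\ge f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac\ell2\|\nabla f(w')-\nabla f(w)\|^2\quad\text{for all }w,w'.\tag{1}$$
The condition $s\le1/L$ becomes $\ell\ge1$. We set
$$p_k=\nabla f(x_k),\qquad a_k=\tfrac{k(k+1)}2,\qquad A_k=\alpha_1+\dots+\alpha_k.$$
Terms with a factor $a_0=A_0=0$ are read as zero. Both schemes satisfy
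$$a_kx_k=a_{k-1}y_{k-1}+kz_{k-1}.\tag{2}$$

### 2.1 A Common Lower Bound

If $g_j=p_j$ for all $j\le k$, unrolling (2) gives
$$y_k=z_0-\sum_{j\le k}H_{kj}p_j,\qquad H_{kj}=\alpha_j\Big(1-\frac{a_j}{a_k}\Big)+\frac{a_j}{a_k}>0.\tag{3}$$
Let $H_k=\sum_{j\le k}H_{kj}$ and $H_0=0$. All our weights have the form $\alpha_k=2C(k+b)$ with $b\ge0$, and summation gives
$$H_k=\frac{k+2}3+\frac C6(k-1)(3k+2+8b),\qquad k\ge1.\tag{4}$$

The lower bound uses the Huber function, as in Drori and Teboulle (2014).

**Lemma 1.** *For these weights, both (RM) and (AG) satisfy $\mathcal W_N\ge 1/(4sH_N+2/L)$.*

*Proof.* Let $f(x)=|x|-\ell/2$ for $|x|\ge\ell$, and $f(x)=x^2/(2\ell)$ otherwise. Start from $U:=2H_N+\ell$. Since $H_k$ increases, induction shows that $p_k=g_k=1$ for $k\le N$, with iterates
$$\bar y_k=U-H_k>\ell,\qquad \bar x_k=\bar y_k+1,\qquad \bar z_k=U-A_k.\tag{5}$$
Hence $f(\bar y_N)=U/2=|x_1|^2/(2U)$. Undoing the normalization gives the claim. ∎

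### 2.2 The Matching Upper Bound

We first record the effect of one step.

**Lemma 2.** *If $\ell\ge1$, then (RM) satisfies $\langle g_k,p_k\rangle\ge\|g_k\|^2$ and*
$$a_kf(y_k)-a_{k-1}f(y_{k-1})\le k\langle g_k,z_{k-1}\rangle-\big(a_k+\tfrac{\ell k}2\big)\|g_k\|^2.\tag{6}$$

*Proof.* Adding the two instances of (1) between $x_k$ and $y_k$ gives $\langle p_k-g_k,p_k\rangle\ge\ell\|p_k-g_k\|^2$. Hence $\langle p_k-g_k,g_k\rangle\ge0$. Inequality (1) also gives
$$f(y_k)-f(y_{k-1})\le\langle g_k,y_k-y_{k-1}\rangle,\qquad f(y_k)\le\langle g_k,y_k\rangle-\tfrac\ell2\|g_k\|^2.$$
Add these with weights $a_{k-1}$ and $k$, and use $a_ky_k-a_{k-1}y_{k-1}=kz_{k-1}-a_kp_k$. ∎

**Theorem 1.** *Consider (RM) with $\alpha_k=2Ck$, $\frac18\le C\le\frac12$ and $0<s\le1/L$. For every $N\ge1$,*
$$\mathcal W_N=\frac1{4sH_N+2/L},\qquad H_N=\frac{N+2}3+\frac C6(N-1)(3N+2).$$
*The same formula holds for $0<C<\frac18$ whenever $N\ge4/(3C)$.*

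*Proof of Theorem 1.* Fix $N$ and recall the numbers in (5). For $0\le k\le N$, define $\sigma_k$ by
$$1-\sigma_k=\frac{A_N-A_k+H_k}{2H_N-H_k}.\tag{7}$$
We use the Lyapunov function
$$\varepsilon(k)=A_k\Big((1-\sigma_k)f(y_k)+\sigma_k\frac{\|y_k\|^2}{2\bar y_k}\Big)+(A_N-A_k)\frac{\|z_k\|^2}{2\bar z_k}.\tag{8}$$
Appendix A.1 shows that the denominators are positive and that $\varepsilon(k)\le\varepsilon(k-1)$. Since $\sigma_N=0$,
$$A_Nf(y_N)=\varepsilon(N)\le\varepsilon(0)=A_N\frac{\|x_1\|^2}{2U}.$$
This matches Lemma 1. ∎

**Remark 1.** The usual Lyapunov function $A_kf(y_k)+\frac12\|z_k\|^2$ decreases strictly along the trajectory (5), so it cannot give the exact bound. The function (8) is constant along (5).

## 3 The Convergence Region of Rate-Matching

Lemma 2 also gives a simpler bound for a wider set of weights. The argument is the standard one for accelerated proximal methods (Güler, 1992; Monteiro and Svaiter, 2013).

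**Proposition 1.** *If $s\le1/L$, $\alpha_k\le k+1$, and $\alpha_k/k$ is non-increasing, then (RM) satisfies $\mathcal W_N\le1/(s\alpha_N(N+1))$.*

*Proof.* Multiply (6) by $\alpha_k/k$ and substitute
$$\alpha_k\langle g_k,z_{k-1}\rangle=\tfrac12\|z_{k-1}\|^2-\tfrac12\|z_k\|^2+\tfrac12\alpha_k^2\|g_k\|^2.\tag{9}$$
The two conditions on the weights show that $\frac12\alpha_k(k+1)f(y_k)+\frac12\|z_k\|^2$ is non-increasing and at most $\frac12\|z_0\|^2$. ∎

The next theorem shows that neither upper limit on the parameters in Theorem 1 can be raised.

**Theorem 2.** *Consider (RM) with $\alpha_k=2Ck$ and $s,C>0$. Then $f(y_k)\to f(x^*)$ for every $f\in\mathcal F_L$ and every starting point if and only if $s\le1/L$ and $C\le1/2$. More precisely:*

*(a) If $s>1/L$, the iterates diverge on a one-dimensional quadratic.*

*(b) If $C>1/2$, then for every $s>0$ there are $f\in\mathcal F_L$ on $\mathbb R^3$ and a starting point for which $f(y_k)-f(x^*)$ has a positive limit.*

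*Proof of Theorem 2.* Sufficiency follows from Proposition 1. In (a), the gradient step overshoots the minimizer, so the second gradient pushes $z_k$ away from it. In (b), the gradients cycle through the vertices of a regular polygon. Appendix A.2 gives both constructions. ∎

**Remark 2.** Polygonal cycles were used for the heavy-ball method by Goujaud et al. (2023). The threshold $C=1/2$ corresponds to the half-step barrier that Pasechnyuk-Vilensky and Takáč (2026) found for stationary one-gradient methods on strongly convex functions. They also use one extra dimension to accommodate the initial condition, as we do.

**Remark 3.** NAG is well known to converge on quadratics for all $s<4/(3L)$. By part (a), its similarity to rate-matching ends at $s=1/L$.

## 4 Comparison with Nesterov's Methods

We now turn to the methods with one gradient per iteration.

**Theorem 3.** *Consider (AG) with $0<s\le1/L$ and $N\ge1$.*

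*(a) If $\alpha_k=k/2$, then $\displaystyle\mathcal W_N=\frac{6L}{sL(3N^2+7N+14)+12}$.*

*(b) If $\alpha_k=(k+1)/2$, which is NAG, then $\displaystyle\mathcal W_N=\frac{2L}{sL(N^2+5N+2)+4}$.*

*Proof of Theorem 3.* By (4), both expressions equal $1/(4sH_N+2/L)$, so Lemma 1 gives the lower bounds.

For the upper bounds, let $\psi_k=f(x_k)-\frac12\|p_k\|^2$ for $k\le N$. Append one index by setting
$$y_{N+1}:=y_N,\qquad p_{N+1}:=\nabla f(y_N),\qquad \psi_{N+1}:=f(y_N)+\tfrac12\|p_{N+1}\|^2.$$
Since $\ell\ge1$, inequality (1) gives
$$\psi_k\le\langle p_k,y_k\rangle-\tfrac{\ell-1}2\|p_k\|^2,\qquad \psi_k-\psi_{k-1}\le\langle p_k,y_k-y_{k-1}\rangle,\tag{10}$$
for $1\le k\le N+1$ and $2\le k\le N+1$, respectively. For $k\le N$ these use $(w,w')=(x_k,0)$ and $(x_k,x_{k-1})$. For $k=N+1$ they use $(y_N,0)$ and $(y_N,x_N)$.

Let $\Gamma=2H_N+1$, and define
$$u_k=\frac{\Gamma\sum_{j\le k}H_{Nj}}{\Gamma-H_k}\quad(0\le k\le N),\qquad u_{N+1}=\Gamma,\qquad\lambda_k=u_k-u_{k-1}.$$
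These multipliers generalize those of Drori and Teboulle (2014) for gradient descent. They satisfy $\lambda_{N+1}=\Gamma/(H_N+1)$ and
$$\lambda_j(\Gamma-H_j)=\Gamma H_{Nj}+u_{j-1}(H_j-H_{j-1}),\qquad j\le N.\tag{11}$$
In particular, $\lambda_j\ge H_{Nj}>0$ for $j\le N$.

Put $H_{kj}=0$ for $j>k$, and $H_{N+1,j}=H_{Nj}$. With $e$ the last coordinate vector of $\mathbb R^{N+1}$, define
$$K_{kj}=u_kH_{kj}-u_{k-1}H_{k-1,j},\qquad M=K+K^\top+\Gamma ee^\top-\lambda\lambda^\top.$$
Sum the inequalities (10) with weights $\lambda_k$ and $u_{k-1}$, and insert (3). With $\hat p=\Gamma^{-1}\sum_k\lambda_kp_k$, Jensen's inequality yields
$$f(y_N)\le\langle\hat p,z_0\rangle-\frac{\Gamma+\ell-1}2\|\hat p\|^2-\frac1{2\Gamma}\sum_{k,j}M_{kj}\langle p_k,p_j\rangle.$$
Appendix A.3 proves that $M$ is positive semidefinite. Since $\Gamma+\ell-1=U$, we conclude that $f(y_N)\le\|z_0\|^2/(2U)$. ∎

We can now answer the first question of the introduction.

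**Corollary 1.** *Let $0<s\le1/L$ and $N\ge1$.*

*(a) For $\alpha_k=k/2$, the schemes (RM) and (AG) have the same $\mathcal W_N$.*

*(b) For $\alpha_k=(k+1)/2$, the worst case of (RM) is at least that of NAG and at most $2/(s(N+1)^2)$. For fixed $sL$, their ratio is $1+\mathcal O(1/N)$.*

*Proof.* Part (a) combines Theorems 1 and 3(a). Part (b) combines Lemma 1, Proposition 1 and Theorem 3(b). ∎

**Remark 4.** Maskan et al. (2025) write their perturbed rate-matching scheme with the weights $(k+2)/2$. In our indexing, the exact counterpart of NAG has the weights $(k+1)/2$. For either choice, Lemma 1 and Proposition 1 give $\mathcal W_N=(2+\mathcal O(1/N))/(sN^2)$.

Table 1 compares our results with the classical guarantees.

**Table 1.** The value of $\mathcal W_N/L$ at $s=1/L$. The first classical bound is the limit as $s\uparrow1/L$.

| Method | Classical upper bound | Exact value (this work) |
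|---|---|---|
| (RM), $C=1/8$ | $4/(N(N+1))$ | $4/(N^2+5N+18)$ |
| (RM), $C=1/4$ | – | $6/(3N^2+7N+26)$ |
| (RM), $C=1/2$ | – | $1/(N^2+N+4)$ |
| (AG), $\alpha_k=k/2$ | $2/(N(N+1))$ | $6/(3N^2+7N+26)$ |
| NAG | $2/(N+1)^2$ | $2/((N+2)(N+3))$ |

## 5 Conclusion and Future Directions

We computed the worst-case error of rate-matching and determined exactly when the method converges. With the standard weights, its second gradient has no effect on the worst case at any step-size $s\le1/L$. The comparison also gave the exact worst case of NAG.

Two cases remain open. For rate-matching with perturbed weights, we determined $\mathcal W_N$ only up to a factor $1+\mathcal O(1/N)$. For $C<1/8$, our exact formula does not cover the horizons $N<4/(3C)$. It would also be interesting to find an analogue of (8) for the non-Euclidean and higher-order rate-matching methods.

## A Appendix: Proofs

Throughout, $\Delta$ denotes the backward difference, so $\Delta H_k=H_k-H_{k-1}$.

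### A.1 Proof of Theorem 1

Here $A_k=2Ca_k$. Let $E_k=2H_k-A_k$ and $d_k=2H_N-H_k$. Then $E_0=0$, and (4) and (7) give
$$E_k=2-2C+\frac{2-4C}3(k-1)\quad(k\ge1),\qquad \sigma_k=\frac{E_N-E_k}{d_k}.$$
Since $C\le1/2$, the sequence $E_k$ is non-decreasing. Thus $\sigma_k\ge0$ and $\bar z_k\ge E_N+\ell>0$. Also $d_k=\bar y_k-\ell\ge H_N\ge1$.

**Four inequalities.** Set
$$F_k=f(y_k),\qquad G_k=\tfrac12\|g_k\|^2,\qquad Y_k=\frac{\|y_k\|^2}{2\bar y_k},\qquad Z_k=\frac{\|z_k\|^2}{2\bar z_k}.$$
For $1\le k\le N$, we claim that the following quantities are non-positive:
$$\begin{aligned}
I_1&=A_kF_k-A_{k-1}F_{k-1}+\bar z_kZ_k-\bar z_{k-1}Z_{k-1}+(2A_k+\ell\alpha_k-\alpha_k^2)G_k,\\
I_2&=Z_{k-1}-Z_k-\alpha_kG_k,\\
I_3&=F_k-Y_k-(\bar y_k-\ell)G_k,\\
I_4&=F_k+\bar y_kY_k-\frac{\bar x_k}{A_k}\big(A_{k-1}Y_{k-1}+\alpha_kZ_{k-1}\big)+(\ell+1)G_k.
\end{aligned}$$

For $I_1$, multiply (6) by $2C$ and use (9).

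For $I_2$, apply
$$\frac{\|v+v'\|^2}{t+t'}\le\frac{\|v\|^2}{t}+\frac{\|v'\|^2}{t'},\qquad t,t'>0,\tag{12}$$
to $z_{k-1}=z_k+\alpha_kg_k$ and $\bar z_{k-1}=\bar z_k+\alpha_k$.

For $I_3$, combine $F_k\le\langle g_k,y_k\rangle-\ell G_k$ with $\langle g_k,y_k\rangle\le Y_k+\bar y_kG_k$.

For $I_4$, Lemma 2 implies $\|p_k\|\ge\|g_k\|$. Hence (1) gives
$$\begin{aligned}
F_k&\le f(x_k)-\langle g_k,p_k\rangle\le\langle p_k,x_k\rangle-\tfrac\ell2\|p_k\|^2-2G_k\\
&=\tfrac12\|x_k\|^2-\tfrac12\|y_k\|^2-\tfrac{\ell-1}2\|p_k\|^2-2G_k\\
&\le\tfrac12\|x_k\|^2-\bar y_kY_k-(\ell+1)G_k.
\end{aligned}$$
By (2), we have $A_kx_k=A_{k-1}y_{k-1}+\alpha_kz_{k-1}$, and the same relation holds with bars. So (12) gives
$$\frac{A_k\|x_k\|^2}{2\bar x_k}\le A_{k-1}Y_{k-1}+\alpha_kZ_{k-1},$$
which is an equality for $k=1$. This proves $I_4\le0$.

**The combination.** We claim that
$$\varepsilon(k)-\varepsilon(k-1)=m_1I_1+m_2I_2+m_3I_3+m_4I_4,\tag{13}$$
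where
$$m_1=1-\sigma_{k-1},\qquad m_2=m_1\bar z_k-(A_N-A_k),$$
$$m_3=A_k\Big(\sigma_{k-1}\frac{\bar y_k}{\bar x_k}-\sigma_k\Big),\qquad m_4=\frac{A_k\sigma_{k-1}}{\bar x_k}.$$
Both sides of (13) are linear in the variables $F,Y,Z,G$. Using $\bar x_k=\bar y_k+1$ and $\bar z_{k-1}=\bar z_k+\alpha_k$, one reads off that the coefficients of $F_k,F_{k-1},Y_k,Y_{k-1},Z_k,Z_{k-1}$ agree.

To compare the coefficients of $G_k$, evaluate both sides on the trajectory (5). There
$$F_k=\bar y_k-\tfrac\ell2,\qquad Y_k=\tfrac12\bar y_k,\qquad Z_k=\tfrac12\bar z_k,\qquad G_k=\tfrac12,$$
and all four $I_i$ vanish. By (7),
$$2\varepsilon(k)=A_k\big((1-\sigma_k)d_k+\bar y_k\big)+(A_N-A_k)\bar z_k=A_NU$$
for every $k$, so the left side vanishes too. Since $G_k\neq0$, its coefficients agree, and (13) follows.

**Signs of the multipliers.** Clearly $m_4\ge0$. For the others, it suffices to prove
$$\sigma_k\le\sigma_{k-1}(1-1/d_k),\qquad1\le k\le N.\tag{14}$$
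Indeed, (14) gives $m_3\ge0$ because $\bar x_k\ge d_k$. It also shows that $\sigma_k$ is non-increasing. Therefore
$$m_1\ge1-\sigma_0=\frac{A_N}{2H_N}\ge\frac{A_N}U\ge\frac{A_N-A_k}{U-A_k},$$
which gives $m_1,m_2\ge0$.

After clearing denominators, (14) becomes
$$(E_N-E_{k-1})(\Delta H_k+1)\le\Delta E_k\,d_{k-1}.\tag{15}$$
For $k=1$, this reads $E_N\le E_1H_N$. It holds because $E_N\le E_1\big(1+\frac{N-1}3\big)\le E_1H_N$.

For $k\ge2$, put $n=N-k+1\in[1,N-1]$. Then
$$E_N-E_{k-1}=n\,\Delta E_k,\qquad d_{k-1}=H_N+n\,\Delta H_k+\tfrac C2n(n-1).$$
So (15) follows from $n\le H_N+\frac C2n(n-1)$. If $C\ge1/8$, then $H_N\ge H_{n+1}$ gives
$$H_N+\tfrac C2n(n-1)-n\ge1-\tfrac{2n}3+\tfrac C3n(3n+1)\ge\tfrac18(n^2-5n+8)>0.$$
If instead $N\ge4/(3C)$, then (4) gives $H_N\ge N>n$.

All four multipliers are therefore non-negative, and (13) yields $\varepsilon(k)\le\varepsilon(k-1)$. ∎

### A.2 Proof of Theorem 2

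**(a)** Here $\ell<1$. Choose $0<\delta\le\min\{1/2,\,1/\ell-1\}$. Let $f(x)=\frac{1+\delta}2x^2$ and $z_0=1$. Then
$$y_k=-\delta x_k,\qquad z_k=z_{k-1}+2Ck\delta(1+\delta)x_k,\qquad x_{k+1}=\frac{2z_k-\delta kx_k}{k+2}.$$
We claim that
$$0<(1-\delta)\frac{2z_{k-1}}{k+1}\le x_k\le\frac{2z_{k-1}}{k+1}.$$
This holds for $k=1$. If it holds for $k$, then $z_k\ge z_{k-1}$ and $0\le kx_k\le2z_k$, so it holds for $k+1$. Consequently,
$$z_k\ge\big(1+2C\delta(1-\delta^2)\big)z_{k-1},$$
and $|y_k|\to\infty$.

**(b)** We use the following interpolation theorem. Suppose a family of points, gradients and values in $\mathbb R^d$ satisfies (1) for every ordered pair. Then these data come from a convex function on $\mathbb R^d$ with $(1/\ell)$-Lipschitz gradient. See Taylor et al. (2017a) for finite families and Azagra and Mudarra (2017) for arbitrary ones.

*The planar part.* Choose an integer $J\ge3$ such that $\vartheta=\pi/J$ satisfies $\ell\sin^2\vartheta<C-\frac12$. Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta=e^{2\mathrm i\vartheta}$. Let $Q$ be the convex hull of the powers of $\zeta$, and set
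$$h(w)=\max_{v\in Q}\big\{\langle v,w\rangle-\tfrac\ell2|v|^2\big\}.$$
This function is convex, its minimum is $h(0)=0$, and $\nabla h(w)$ is the projection of $w/\ell$ onto $Q$. Thus $h$ satisfies (1). Moreover, $\nabla h(w)=\zeta^k$ whenever $|\arg(w\zeta^{-k}-\ell)|\le\vartheta$.

Run the iteration with the prescribed vectors $p_k=g_k=\zeta^k$, starting from $z_0=2C\zeta/(\zeta-1)^2$. Then
$$z_k=\Big(z_0-\frac{2C\zeta}{\zeta-1}k\Big)\zeta^k,\qquad a_ky_k=\sum_{j\le k}\big(jz_{j-1}-a_j\zeta^j\big).$$
We have $\sum_{j\le k}j^2\zeta^j=\frac{\zeta}{\zeta-1}k^2\zeta^k+\mathcal O(k)$ and $\sum_{j\le k}j\zeta^j=\mathcal O(k)$. Hence
$$y_k\zeta^{-k}\to\xi:=\frac C{\sin^2\vartheta}-\frac12+\frac{\mathrm i}2\cot\vartheta,\qquad x_k\zeta^{-k}\to\xi+1.$$
The choice of $J$ says exactly that $\operatorname{Re}\xi-\ell>\cot\vartheta\,\operatorname{Im}\xi$. So there is $k_0$ such that $\nabla h(x_k)=\nabla h(y_k)=\zeta^k$ for all $k\ge k_0$.

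Assign the gradient $\zeta^k$ to $x_k$ and $y_k$, assign the gradient $0$ to the origin, and take all values from $h$. These data are bounded. They can violate (1) only for pairs involving an index $k<k_0$, and only by a bounded amount.

*The third coordinate.* Let $x_k',y_k',z_k'$ be the iterates of (RM) on $\frac\nu2t^2$ with $z_0'=1$, where $0<\nu<\min\{1/\ell,1/(4C)\}$. The pair $(x_k',\,2z_{k-1}'/(k+1))$ obeys a linear recursion whose matrices converge to
$$\begin{pmatrix}(1-\nu)(1-4C\nu)&1\\-4C\nu(1-\nu)&1\end{pmatrix}.$$
This matrix has determinant $1-\nu\in(0,1)$ and trace in $(0,2-\nu)$. Its spectral radius is therefore less than one, and $x_k',y_k'\to0$.

The numbers $x_1',y_1',x_2',y_2',\dots$ are polynomials in $\nu$ of degrees $0,1,2,3,\dots$. By avoiding countably many values of $\nu$, we make them distinct and nonzero. Each of them then has positive distance from the set consisting of all the others and $0$. For this quadratic, (1) holds between $t$ and $t'$ with slack $\frac\nu2(1-\ell\nu)(t-t')^2$.

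*Combining the two.* Multiply the scalar trajectory by $\Lambda>0$ and append it as a third coordinate, together with its gradients. Add the function values. The slacks in (1) add, and the scalar slacks are multiplied by $\Lambda^2$. For large $\Lambda$, every pair therefore satisfies (1).

The interpolation theorem gives $f$ on $\mathbb R^3$ with minimum $f(0)=0$. By construction, (RM) on $f$ follows the combined trajectory, and $f(y_k)\to\operatorname{Re}\xi-\ell/2>0$. ∎

### A.3 Proof of Theorem 3

We must show that $M\succeq0$. We use the standard fact that a symmetric matrix with zero row sums and non-positive off-diagonal entries is positive semidefinite.

For $j\le N$, the $j$th row sum of $M$ is
$$u_jH_j-u_{j-1}H_{j-1}+\Gamma H_{Nj}-\Gamma\lambda_j,$$
which vanishes by (11). The last row sum is $\lambda_{N+1}H_N+\Gamma-\Gamma\lambda_{N+1}=0$.

In the last row, $M_{N+1,j}=\lambda_{N+1}(H_{Nj}-\lambda_j)\le0$ for $j\le N$. For $j<k\le N$, (3) gives
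$$M_{kj}=-\lambda_k(\lambda_j-\alpha_j)-w_j\,\Delta\Big(\frac{u_k}{a_k}\Big),\qquad w_j:=(\alpha_j-1)a_j.\tag{16}$$

#### (a) The weights $k/2$

Here $A_k=a_k/2$, and $\sum_{j\le k}H_{Nj}=\frac{A_k}{A_N}(A_N-A_k+H_k)$. So for $1\le k\le N$,
$$r_k:=\frac{u_k}{A_k}=\frac\Gamma{A_N}\cdot\frac{A_N-A_k+H_k}{\Gamma-H_k}=\frac\Gamma{A_N}\Big(1-\frac{N-k+3}{3(\Gamma-H_k)}\Big).$$
The first expression gives $r_1\ge1+1/(2A_N)$. The second gives, for $k\ge2$,
$$\Delta r_k=\frac\Gamma{3A_N}\cdot\frac{\Gamma-H_k-(N-k+3)\Delta H_k}{(\Gamma-H_k)(\Gamma-H_{k-1})}.$$
The differences $\Delta H_k=(3k+2)/12$ increase, so the numerator is at least
$$H_N+1-3\Delta H_N=\frac{3N^2-11N+26}{24}>0.$$
Since $\Gamma-H_{k-1}\ge\Gamma/2$, we obtain $0\le\Delta r_k\le2/(3A_N)$. It follows that $\lambda_j\ge r_j\alpha_j\ge\alpha_j$.

For $j\ge2$ we have $w_j\ge0$, so (16) is non-positive. For $j=1$, we use $\lambda_k\ge\alpha_k\ge1$:
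$$M_{k1}=-\tfrac12\lambda_k(r_1-1)+\tfrac14\Delta r_k\le-\frac1{4A_N}+\frac1{6A_N}<0.$$
Thus $M\succeq0$.

#### (b) The weights $(k+1)/2$

The off-diagonal entries of $M$ need not be non-positive in this case, so we first subtract a positive semidefinite matrix. For $k\ge1$ we have
$$A_k=\frac{k(k+3)}4,\qquad H_k=\frac{k^2+5k+2}8,\qquad w_k=\frac{k^3-k}4,\qquad\sum_{j\le k}w_j=a_k\frac{(k-1)(k+2)}8.$$
Define
$$\eta=\frac{2\Gamma}{a_N}-1=\frac{4N+6}{N(N+1)},\qquad D_k=8(\Gamma-H_k)=2N^2+10N+10-k^2-5k.$$

**Step 1: a lower bound on $\lambda_j-\alpha_j$.** First, $\lambda_1=\Gamma/(\Gamma-1)>\alpha_1$. Let $2\le j\le N$ and suppose that $u_{j-1}\ge A_{j-1}$. Then (11) gives
$$\begin{aligned}2D_j(\lambda_j-\alpha_j)&\ge16\Big(\alpha_jH_j+A_{j-1}\Delta H_j-\tfrac{1+\eta}2w_j\Big)\\&=j(j+1)\big(9-2\eta(j-1)\big)-2.\end{aligned}$$
Put $\tau=(j+1)/(N+1)\in(0,1]$. Since $(j-1)/N\le\tau$,
$$2\eta(j-1)\le8\tau-\frac{16-12\tau}{N+1}.$$
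Using also $j\ge2$, we obtain
$$2D_j(\lambda_j-\alpha_j)\ge j\big[(j+1)(9-8\tau)+\tau(16-12\tau)-1\big]>0.\tag{17}$$
In particular $u_j\ge A_j$. By induction, (17) holds for all $2\le j\le N$.

Since $w_1=0$, (16) gives $M_{k1}\le0$. This settles $N\le2$. From now on, $N\ge3$.

**Step 2: a bound on the last term of (16).** Let $q_k=(u_k-A_k)/a_k$. Substituting the definition of $u_k$ gives
$$2q_k=\frac{6k+12-\frac4{k+1}-\eta(k-1)(k+2)}{D_k}=\eta-\frac{V_k}{D_k},$$
where
$$V_k=B-ck+\frac4{k+1},\qquad B=8N+32+\frac{48}N,\qquad c=6+\frac{16}N+\frac8{N(N+1)}.$$
Because $D_{k-1}-D_k=2k+4$, the difference $\Delta q_k$ has the sign of $(V_{k-1}-V_k)D_k-(2k+4)V_k$. For $3\le k\le N$, this quantity is at least
$$c\,(2N^2+10N+10+k^2-k)-B(2k+4)-10.$$
The last term of $c$ contributes more than $10$, so it is also at least
$$\Big(6+\frac{16}N\Big)(2N^2+10N+10+k^2-k)-B(2k+4).$$
This expression decreases in $k$ for $k\le N$. At $k=N$ it equals $2N^2+6N-20-32/N$, which is positive for $N\ge3$. Hence $\Delta q_k\ge0$.

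Since $u_k/a_k=q_k+\frac12+\frac1{k+1}$, (16) now gives
$$M_{kj}\le\frac{w_j}{k(k+1)}-\alpha_k(\lambda_j-\alpha_j),\qquad2\le j<k\le N.\tag{18}$$

**Step 3: the positive semidefinite part.** Let $P$ be the symmetric $(N+1)\times(N+1)$ matrix with
$$P_{kj}=\frac{w_j}{k(k+1)},\qquad2\le j\le k\le N,$$
and with zero first and last rows. Its nonzero entries have the form $w_jw_k\gamma_{\max(j,k)}$, where $\gamma_k=1/(k(k+1)w_k)$ is positive and decreasing. Therefore $P\succeq0$.

For $j\le N$, its row sums $\omega_j$ and their total $\Omega$ are
$$\omega_j=\frac{j-1}{16}\Big(5j+2-\frac{4j(j+1)}{N+1}\Big),\qquad\Omega=\frac{(N-1)N(N+1)}{24}.$$
By the Cauchy–Schwarz inequality, $\tilde P=P-\omega\omega^\top/\Omega$ is positive semidefinite. Its row sums are zero. It therefore suffices to show that $M-\tilde P$ has non-positive off-diagonal entries. By (18), this follows from the two bounds
$$\frac{\omega_k}{\alpha_k\Omega}\le\frac{16}{3(N+1)^2}\le\frac{\lambda_j-\alpha_j}{\omega_j},\qquad2\le j,k\le N.\tag{19}$$

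**Step 4: proof of (19).** For the first bound,
$$\frac{8\omega_k}{\alpha_k}=(k-1)\Big(5-\frac3{k+1}-\frac{4k}{N+1}\Big)\le\frac{(k-1)(5N+2-4k)}{N+1}\le\frac{(5N-2)^2}{16(N+1)}.$$
The bound thus reduces to $9(5N-2)^2\le256N(N-1)$. This is $31N^2-76N-36\ge0$, which holds for $N\ge3$.

For the second bound, let $\tau$ be as in Step 1. Since $N+1\ge4$,
$$16\omega_j\le j(j+1)(5-4\tau),\qquad\frac{(j+1)D_j}{(N+1)^2}\le(j+1)(2-\tau^2)+\tau\big(\tfrac{15}2-3\tau\big).$$
By (17), it is enough to check that
$$3\big[(j+1)(9-8\tau)+\tau(16-12\tau)-1\big]\ge2(5-4\tau)\big[(j+1)(2-\tau^2)+\tau(\tfrac{15}2-3\tau)\big].$$
The left side minus the right side equals
$$(j-2)(7-8\tau+10\tau^2-8\tau^3)+(18-51\tau+84\tau^2-48\tau^3).$$
Both cubics are decreasing, because their derivatives have negative leading coefficient and negative discriminant. Their values at $\tau=1$ are $1$ and $3$, so the expression is positive on $[0,1]$. This proves (19).

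Hence $M=(M-\tilde P)+\tilde P\succeq0$. ∎
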